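# Personalised treatment assignment with minimax regret under a nonparametric main effect

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

A guiding idea in personalised medicine is that a good treatment rule can be learned without modelling the main effect of the covariates. We determine how far this is true in a randomised trial where the treatment effect is linear on a known scale and the main effect is an unknown function of $d$ covariates with smoothness $\alpha$. We find the exponent of the minimax regret for every $d$, every $\alpha>0$ and every analytic link with positive partial derivatives, both when the covariate distribution is known and when it is not. Collapsible links always permit regret of order $1/n$. Every other link requires $\alpha\ge d/4$. Below this threshold, logistic and probit models have regret $n^{-2/3-4\alpha/(3d)+o(1)}$ when the covariate distribution is unknown. When it is known, the rate is polynomially faster and has a second elbow at $\alpha=(d-5)/4$. Both rates are polynomially faster than the best mean squared error for the interaction coefficients. They are attained by applying higher-order bias corrections only near the decision boundary.

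**KEYWORDS**

Collapsibility; higher-order estimation; linear rules; minimax regret; outcome weighted learning

## 1. Introduction

Covariates influence a patient's response in two ways. They determine the prognosis under either treatment, which is the main effect, and they determine which treatment is better. The main effect is often complicated, while the best treatment rule may be as simple as the sign of a linear function. It is therefore important to know how much an unknown main effect costs when only the rule is wanted. We measure this cost by the regret, the expected benefit lost relative to the best rule.

One approach is to estimate the treatment–covariate interaction in a regression model. Under the identity link, the main effect can be misspecified without loss of the parametric rate (Mo & Liu, 2021; Tian, Alizadeh, Gentles, & Tibshirani, 2014). The logistic link is different, because averaging over patients changes an odds ratio (Gail, Wieand, & Piantadosi, 1984). For such links, Gao and Hastie (2021) obtained an error of order $c_n^2+n^{-1/2}$, where $c_n$ is the error in the nuisance functions. If the main effect has smoothness $\alpha$ in $d$ dimensions, this gives regret $n^{-4\alpha/(2\alpha+d)}+n^{-1}$. Higher-order estimators improve squared errors of this type to $n^{-8\alpha/(4\alpha+d)}+n^{-1}$ when the covariate density is known or sufficiently smooth (Robins, Li, Tchetgen Tchetgen, & van der Vaart, 2008). Both exponents tend to zero as $d$ grows.

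A second approach searches for the rule directly (Xu et al., 2015; Zhao, Zeng, Rush, & Kosorok, 2012). With the zero–one loss it is a maximum score method. It then has regret $n^{-2/3}$ for any main effect (Kim & Pollard, 1990; Kitagawa & Tetenov, 2018), and smoothing improves this under further conditions (Feng, Ning, & Zhao, 2019; Horowitz, 1992). Liu, Shao, and Yu (2017) proposed a convex smooth hinge loss. They considered a model with an unspecified main effect, and argued that a linearity condition on the covariate distribution makes the main effect harmless.

Their argument raises two questions. When is the main effect really harmless? And can knowledge of the covariate distribution replace knowledge of the main effect? The purpose of this paper is to answer both by finding the minimax regret. It is governed by $\alpha$, $d$ and one integer attached to the link. Knowing the covariate distribution does not move the threshold for the parametric rate, but it gives a polynomial gain everywhere below the threshold. To our knowledge, the rates below the threshold are new.

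Several of our tools have earlier sources. The threshold $d/4$ is familiar from integral functionals (Bickel & Ritov, 1988; Robins, Tchetgen Tchetgen, Li, & van der Vaart, 2009). Using different resolutions for different Taylor terms goes back to Kerkyacharian and Picard (1996), and undersmoothed fits on independent subsamples to Newey and Robins (2018). Kennedy, Balakrishnan, Robins, and Wasserman (2024) localised a second-order estimator to remove confounding bias, whereas the bias here persists under randomisation. Our lower bounds draw on the close-pair analysis of Shen, Gao, Witten, and Han (2020) and on moment matching (Lepski, Nemirovski, & Spokoiny, 1999). That a rough covariate density should slow estimation was anticipated by Robins et al. (2008).

Section 2 introduces the model and shows that convex surrogate losses do not remove the main effect. Section 3 gives the method and the minimax rates. Section 4 treats the logistic model as an example. The proofs are in the Appendix.

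## 2. Regret, convex loss, and collapsibility

Let $X$ be a $d$-dimensional covariate vector. Let $T\in\{-1,1\}$ be a treatment independent of $X$, with known $\pi=P(T=1)\in(0,1)$, and let $Y\in[0,1]$ be a response whose large values are preferred. Write

$$\mu(x)=E(Y\mid T=1,X=x),\qquad m(x)=E(Y\mid T=-1,X=x).$$

We use the model of Liu et al. (2017), with an intercept:

$$E(Y\mid T,X)=g(l(X),Tb(X)),\qquad b(x)=\beta_0+x'\beta. \tag{1}$$

Here $l$ is the main effect, and the link $g$ increases in its second argument. The optimal rule is $D^*(x)=\operatorname{sign}b(x)$, and the regret of a rule $D$ is

$$\operatorname{Reg}(D)=E\big[|\mu(X)-m(X)|\,I\{D(X)\ne D^*(X)\}\big].$$

Proposition 2.3 of Liu et al. (2017) asserts that, for normal covariates among others, a convex outcome weighted risk is minimised at a nonnegative multiple of $\beta$. Its proof takes $g(l(X),\cdot)$ outside a conditional expectation given $X'\beta$. This step is valid if $l(X)$ is a function of $X'\beta$. In general the conclusion fails.

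**Proposition 2.1:** *Let $X$ be standard bivariate normal, and let $Y$ be binary with $\operatorname{logit}P(Y=1\mid T,X)=X_1X_2+TX_1$. Let $\phi$ be convex, Lipschitz and bounded below, with derivative $\dot\phi(0)<0$. Then no nonnegative multiple of $\beta=(1,0)'$ minimises*

$$R(v)=E\left[\frac{Y\phi(TX'v)}{T\pi+(1-T)/2}\right].$$

This covers the hinge, smooth hinge and logistic losses. We therefore ask what any method can achieve. From now on the link is known and satisfies the following condition.

(C1) On a neighbourhood of $[-1,1]^2$, $g$ is analytic, takes values in $(0,1)$, and has positive first partial derivatives.

Let $m$ range over an open interval containing $g([-1,1],0)$, and let $b$ be near zero. Then $g(a,-b)=m$ has an analytic solution $a(m,b)$. Define

$$\Psi(m,b)=g(a(m,b),b),\qquad\text{so that}\qquad \mu(x)=\Psi(m(x),b(x)).$$

This is the characteristic collapsibility function of Daniel, Zhang, and Farewell (2021). With subscripts denoting partial derivatives, $\Psi_b>0$ and $\Psi(m,0)=m$.

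We call $g$ *collapsible*, and put $r=\infty$, if $\Psi_{mm}\equiv0$. Otherwise there is a unique integer $r\ge1$ such that

$$\Psi_{mm}(m,b)=b^r\chi(m,b),\qquad \chi\text{ analytic},\quad \chi(\cdot,0)\not\equiv0. \tag{2}$$

We call $r$ the *order* of the link. It measures how quickly non-collapsibility disappears as a patient approaches the decision boundary.

**Proposition 2.2:** *Suppose that $g(a,b)=\Lambda(a+b)$ satisfies (C1). Then $r=\infty$ if $\Lambda$ is affine or of the form $c_0+c_1e^{c_2s}$, and $r=1$ otherwise. Among all links satisfying (C1), every odd order occurs.*

Thus the identity and log links are collapsible, while the logistic, probit and complementary log–log links have order one.

## 3. Localised estimation and minimax regret

Fix $\alpha>0$ and let $k=\lceil\alpha\rceil-1$. The Hölder norm $\|v\|_\alpha$ is the maximum of the supremum norms of the derivatives of $v$ of orders $0,\dots,k$ and the $(\alpha-k)$-Hölder constants of those of order $k$. Put $z=(1,x_2,\dots,x_d)'$. We assume the following, for constants $M>1$ and $0<\lambda_0<1/2$.

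(C2) $\|l\|_\alpha\le1$.

(C3) $X$ has a density $f$ on $[-1,1]^d$ with $M^{-1}\le2^df\le M$.

(C4) $b(x)=\lambda(x_1-z'\gamma)$, where $\lambda_0\le\lambda\le1/2$ and $\|\gamma\|_1\le1/2$.

Condition (C4) keeps the decision boundary inside the support. Both $\lambda$ and $\gamma$ are unknown, but only $\gamma$ affects the optimal rule. No smoothness of $f$ is assumed.

For $n$ independent observations, define

$$\mathcal R_n(f)=\inf_{\hat D}\,\sup\, E\{\operatorname{Reg}(\hat D)\}.$$

The infimum is over all estimated rules, linear or not. The supremum is over all distributions that satisfy (1) and (C2)–(C4) and have the given covariate density $f$. Let $\mathcal R_n$ be the same quantity with the supremum also taken over $f$. These are the minimax regrets for known and unknown covariate distributions.

We describe the method for known $f$. Split the sample into a fixed number of parts of equal size $N$. One part gives preliminary estimates $\hat m$, $\tilde\lambda$ and $\tilde\gamma$. Put

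$$u=x_1-z'\tilde\gamma,\qquad t=\tilde\lambda u,\qquad e=m-\hat m.$$

The error in the index is $b-t=z'A+Bu$, where $A=\lambda(\tilde\gamma-\gamma)$ and $B=\lambda-\tilde\lambda$. It is close to

$$\rho=\frac{\mu-\Psi(m,t)}{\Psi_b(\hat m,t)}.$$

By (2), a Taylor expansion of fixed order $J$ gives

$$\rho=\frac{\mu-\Psi(\hat m,t)-\Psi_m(\hat m,t)e}{\Psi_b(\hat m,t)}-u^r\sum_{k=2}^Jc_ke^k+O(|e|^{J+1}), \tag{3}$$

where the functions $c_k=\tilde\lambda^r\,\partial_m^{k-2}\chi(\hat m,t)/\{k!\,\Psi_b(\hat m,t)\}$ are known. For a collapsible link the sum is absent.

The powers of $e$ are hard to estimate, but they are damped by $u^r$. We therefore work in a band $|u|\le h$, where we can afford to estimate them at a resolution finer than the typical distance between patients.

The bounded variables

$$R_i=\frac{I\{T_i=-1\}\{Y_i-\hat m(X_i)\}}{1-\pi},\qquad V_i=\frac{I\{T_i=1\}Y_i/\pi-\Psi-\Psi_mR_i}{\Psi_b}$$

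have conditional means $e(X_i)$ and the first term of (3), respectively. Here $\Psi$ and its derivatives are evaluated at $(\hat m(X_i),t(X_i))$. Let $L$ be a bounded kernel on the unit ball that reproduces polynomials of degree less than $\alpha$. From fresh parts $\mathcal I_1,\dots,\mathcal I_J$, compute

$$\hat e_{kj}(x)=\frac1{N\delta_k^d}\sum_{i\in\mathcal I_j}L\Big(\frac{x-X_i}{\delta_k}\Big)\frac{R_i}{f(X_i)},\qquad n\delta_k^d=h^{2r/(k-1)}. \tag{4}$$

For a weight $w$ supported in the band, we use one more part $\mathcal I_0$ to estimate $\int w\rho\,dx$ by

$$\begin{aligned}\hat I(w)={}&\frac1N\sum_{i\in\mathcal I_0}\frac{w(X_i)}{f(X_i)}\Big\{V_i-R_i\sum_{k=2}^Jk\Big(u^rc_k\prod_{j=1}^{k-1}\hat e_{kj}\Big)(X_i)\Big\}\\&+\sum_{k=2}^J(k-1)\int wu^rc_k\prod_{j=1}^k\hat e_{kj}\,dx.\end{aligned} \tag{5}$$

The weights given in the Appendix turn (5) into estimates of $A$ and $B$. We update $(\tilde\lambda,\tilde\gamma)$, repeat a fixed number of times on fresh data, and report the linear rule $\operatorname{sign}(x_1-z'\tilde\gamma)$.

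In the results below, $d$ is fixed and $n\to\infty$. The upper bounds hold for every $\lambda_0$. The lower bounds use binary responses, and assume that $\lambda_0$ is below a positive constant depending only on $g$, $\alpha$ and $d$.

**Theorem 3.1 (Known covariate distribution):** *Under (C1)–(C4), $\mathcal R_n(f)\asymp n^{-1+\zeta}$ uniformly in $f$, where*

$$\zeta=\begin{cases}0, & r=\infty\ \text{ or }\ 4\alpha\ge d,\\[4pt]\dfrac{d-4\alpha}{(2r+1)d+8r\alpha}, & r<\infty,\ \ d-4r-1\le4\alpha<d,\\[10pt]\dfrac{d-2\alpha}{(2r+1+2\alpha)d+4r\alpha}, & r<\infty,\ \ 4\alpha<d-4r-1.\end{cases}$$

When $\zeta>0$, the band has width $h=n^{-\zeta}$. Together with $\delta=\delta_2$, it solves

$$n\delta^d=h^{2r},\qquad (nh)^{-1/2}=h^r\delta^\alpha\min(\delta,h)^\alpha. \tag{6}$$

The first equation makes the bias correction as variable as an average over the band. The second balances standard deviation and bias. The second elbow occurs when $h=\delta$. Once the band is thinner than $\delta$, the biases on its two sides partly cancel.

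Both the fine resolution in (4) and this cancellation use knowledge of $f$. The next result shows that they cannot be recovered from the trial data.

**Theorem 3.2 (Unknown covariate distribution):** *Assume (C1)–(C4).*

(a) *If $r=\infty$ or $4\alpha>d$, then $\mathcal R_n\asymp n^{-1}$.*

(b) *Otherwise, let $\bar\zeta=(d-4\alpha)/\{(2r+1)d\}$. There is a constant $C$, and for every $\varepsilon>0$ a constant $c_\varepsilon>0$, such that*

$$c_\varepsilon\,n^{-1+\bar\zeta-\varepsilon}\le\mathcal R_n\le C\,n^{-1+\bar\zeta}\log n.$$

Part (b) identifies the exponent and leaves a subpolynomial factor undetermined. Whenever $\zeta>0$, we have $\bar\zeta>\zeta$. This holds for every $M>1$, so the loss occurs even if $f$ is known to be within one per cent of uniform.

Our last result makes precise the belief behind direct search, that finding the rule is easier than estimating the interaction.

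**Proposition 3.1:** *Assume (C1)–(C4), $r=1$ and $4\alpha<d$. Even when $f$ is known,*

$$\inf_{\hat\beta}\,\sup\,E\|\hat\beta-\beta\|^2\ge c\,n^{-8\alpha/(d+4\alpha)}.$$

Since $8\alpha/(d+4\alpha)<1-\bar\zeta$, no argument that bounds regret by the squared error of $\hat\beta$ can give the rate in either theorem.

## 4. Example

Consider the model $\operatorname{logit}P(Y=1\mid T,X)=l(X)+Tb(X)$, which has order one, with $4\alpha<d$. Writing the minimax regret as $n^{-\kappa+o(1)}$, Theorems 3.1 and 3.2 give

$$\kappa_{\text{unknown}}=\frac23+\frac{4\alpha}{3d},\qquad \kappa_{\text{known}}=\max\left\{\frac{2d+12\alpha}{3d+8\alpha},\ \frac{(2+2\alpha)d+6\alpha}{(3+2\alpha)d+4\alpha}\right\}.$$

Table 1 compares these exponents with the rates discussed in Section 1.

**Table 1.** Regret exponents for a Lipschitz main effect ($\alpha=1$). Larger is better.

| $d$ | Orthogonalised regression | Higher-order rate for $\beta$ | Maximum score | Minimax, $f$ unknown | Minimax, $f$ known |
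|---|---|---|---|---|---|
| 4 | 0.667 | 1 | 0.667 | 1 | 1 |
| 8 | 0.400 | 0.667 | 0.667 | 0.833 | 0.875 |
| 20 | 0.182 | 0.333 | 0.667 | 0.733 | 0.827 |
| $\to\infty$ | 0 | 0 | 0.667 | 0.667 | 0.800 |

As $\alpha\to0$, both minimax exponents tend to the maximum score exponent $2/3$. Thus, for an unrestricted main effect, knowing the covariate distribution gives no polynomial gain. As $d\to\infty$, $\kappa_{\text{unknown}}$ again tends to $2/3$, while $\kappa_{\text{known}}$ tends to $(2+2\alpha)/(3+2\alpha)$, an exponent of the form found by Horowitz (1992). With many covariates, smoothness of the main effect therefore helps substantially when their distribution is known, and very little when it is not.

Our upper bounds use the link and the smoothness as inputs. We have not addressed adaptation to them, or a dimension that grows with $n$.

## Appendix

Throughout, $n$ is sufficiently large. Positive constants $c$ and $C$ may depend on $g,\alpha,d,M,\pi,\lambda_0$, and on $\varepsilon$ where it appears.

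We use two standard properties of Hölder norms on a cube or a nondegenerate parallelepiped. First,

$$\|v_1v_2\|_\alpha\le C(\|v_1\|_\infty\|v_2\|_\alpha+\|v_1\|_\alpha\|v_2\|_\infty). \tag{A1}$$

Second, if $\Phi$ is smooth, $v_0$ is constant and $\|v\|_\alpha$ is bounded, then $\|\Phi(v)-\Phi(v_0)\|_\alpha\le C\|v-v_0\|_\alpha$.

By (C1) and (C3),

$$\operatorname{Reg}(D)\asymp\int_{[-1,1]^d}|b|\,I\{D\ne\operatorname{sign}b\}\,dx. \tag{A2}$$

Integrating first in $x_1$ shows that the rule $\operatorname{sign}(x_1-z'\tilde\gamma)$ has regret at most $C\|\tilde\gamma-\gamma\|^2$.

### Proof of Proposition 2.1

We have $R(v)=E\{\mu(X)\phi(X'v)+m(X)\phi(-X'v)\}$. At $v=0$, its derivative in $v_1$ is $\dot\phi(0)E[X_1\{\mu(X)-m(X)\}]<0$.

Let $\Lambda$ be the logistic distribution function and put $\Gamma(s)=E\{X_2\Lambda(sX_2+s)\}$, which has the sign of $s$. The symmetries of $\Lambda$ and $X_2$ show that $E\{X_2\Lambda(sX_2-s)\}=\Gamma(s)$ as well. Hence, at $v=(c,0)'$ with $c>0$,

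$$\frac{\partial R}{\partial v_2}=E\big[\Gamma(X_1)\{\dot\phi(cX_1)-\dot\phi(-cX_1)\}\big].$$

The integrand is nonnegative by convexity. It is positive for large $|X_1|$, because $\phi$ is not affine. Thus $v$ is not a minimiser.

### Proof of Proposition 2.2

Here $\Psi(m,b)=\Lambda(\Lambda^{-1}(m)+2b)$, so $\Psi_b(m,0)=2\dot\Lambda(\Lambda^{-1}(m))$. The order is one unless this function is affine in $m$. If it is affine, then $\dot\Lambda$ is an affine function of $\Lambda$. Therefore $\Lambda$ has one of the stated forms, and for these $\Psi$ is affine in $m$.

For odd $r$ and small $c>0$, take $g(a,b)=1/2+(a+b)/8+ca^2b^r$. Then $\Psi(m,b)=m+b/4+2c\,a(m,b)^2b^r$ and $a(m,0)=8m-4$. Thus (2) holds with $\chi(m,0)=256c$.

### Proof of Theorem 3.1

Steps 1–4 prove the upper bound and Steps 5–7 the lower bound.

*Step 1: Preliminary estimates.* Let $\eta=(\log n/n)^{\alpha/(2\alpha+d)}$, and fix $J\ge2$ with $\eta^J\le n^{-1/2}$. Piecewise polynomial least squares on cubes of side of order $\eta^{1/\alpha}$ estimates $\mu$ and $m$ with uniform error at most $C\eta$, with probability at least $1-1/n$. This is the rate of Stone (1982). Under (C3), the probability bound follows from Bernstein's inequality and a union bound over the cubes, and $f$ need not be known.

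Choose $(\hat l,\tilde\lambda,\tilde\gamma)$ satisfying (C2) and (C4) whose two regression functions are uniformly closest to these fits, up to an error $\eta$. Let $\hat m$ be its regression function for $T=-1$.

The map $(a,b)\mapsto(g(a,b),g(a,-b))$ has a Lipschitz inverse. Indeed, increments of $a$ and $b$ with the same sign reinforce each other in the first coordinate, and increments with opposite signs do so in the second. Hence

$$\|e\|_\infty+|\tilde\lambda-\lambda|+\|\tilde\gamma-\gamma\|\le C_0\eta,\qquad\|e\|_\alpha\le C. \tag{A3}$$

The exceptional event contributes at most $1/n$ to the expected regret. We condition on preliminary data satisfying (A3).

Given estimates $\hat A$ and $\hat B$, the updates are $\tilde\gamma-\hat A/\tilde\lambda$ and $\tilde\lambda+\hat B$. We project each onto the convex set of values that are allowed by (C4) and lie within $C_0\eta$ of its preliminary estimate. These sets contain the true values. Projection therefore cannot increase either error, and every iterate is within $2C_0\eta$ of the truth. The new errors are at most

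$$C(\|\hat A-A\|+\eta\|A\|)\qquad\text{and}\qquad|\hat B-B|. \tag{A4}$$

*Step 2: Weights.* Fix a small constant $h_0\le1/4$, and let

$$S=\{x:|u|\le h_0,\ |x_j|\le1/2\text{ for }j\ge2\}.$$

On $S$, all arguments of $\Psi$ lie in a fixed compact subset of its domain. Norms in Steps 2–4 are taken on $S$. We have $\|c_k\|_\alpha\le C$ and

$$\rho=(z'A+Bu)(1+\psi),\qquad 1+\psi=\frac{\int_0^1\Psi_b(m,t+s(b-t))\,ds}{\Psi_b(\hat m,t)}, \tag{A5}$$

where $\|\psi\|_\infty\le C\eta$ and $\|\psi\|_\alpha\le C$.

Put $h=\min(h_0,n^{-\zeta})$ and $v_n=(nh)^{-1/2}$. Suppose that $r<\infty$. By (6) if $\zeta>0$, and by $\delta\le n^{-1/d}$ if $4\alpha\ge d$,

$$h^r\delta^\alpha\min(\delta,h)^\alpha\le v_n. \tag{A6}$$

For a collapsible link, the argument below applies with all terms involving $c_k$ or $\delta$ deleted, and with $r$ replaced by 1 in the choice of kernel.

Let $K_0$ be bounded and supported on $[-1,1]$, with integral one and vanishing moments of all integer orders from 1 to $r+\alpha$. Let $K_1(s)=(3s/2)I\{|s|\le1\}$ and $\Sigma=\int_{[-1/2,1/2]^{d-1}}zz'\,dx_2\cdots dx_d$. Define

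$$w_A=h^{-1}K_0(u/h)\,\Sigma^{-1}z\,I\{x\in S\},\qquad w_B=h^{-1}K_1(u/h)\,I\{x\in S\},$$

and set $\hat A=\hat I(w_A)$ and $h\hat B=\hat I(w_B)$. The integrals of $z'A+Bu$ against these weights are $A$ and $hB$. Both weights satisfy $\int\|w\|\le C$ and $\int\|w\|^2\le C/h$. Taylor expansion of a function $v$ in $x_1$ about $u=0$ gives

$$\Big\|\int w_Au^qv\,dx\Big\|\le Ch^q\min(\|v\|_\infty,\,h^\alpha\|v\|_\alpha),\qquad q\in\{1,r\}. \tag{A7}$$

*Step 3: Bias.* Condition on the current iterate. The function $\bar e_k=E\hat e_{kj}$ is the convolution of $e$ with the rescaled kernel. Therefore

$$\|e-\bar e_k\|_\infty\le C\delta_k^\alpha\le C\eta,\qquad\|\bar e_k\|_\alpha\le C.$$

By (3), (5) and the independence of the parts,

$$E\hat I(w)=\int w\rho+\int wu^r\Delta+O(n^{-1/2}),\qquad\Delta=\sum_{k=2}^Jc_k\{e^k-ke\bar e_k^{k-1}+(k-1)\bar e_k^k\}. \tag{A8}$$

The expression in braces is $(e-\bar e_k)^2$ times a homogeneous polynomial of degree $k-2$ in $(e,\bar e_k)$. Its supremum norm is at most $C\delta_k^{2\alpha}\eta^{k-2}$. By (A1), its Hölder norm is at most $C\delta_k^\alpha\eta^{k-2}$.

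Each formula for $\zeta$ gives $2r\zeta<d/(d+2\alpha)$, so $\eta\le h^{2r\alpha/d}$. For $k\ge3$, (4) now yields

$$1\le(\delta_k/\delta)^{2\alpha}=h^{-(4r\alpha/d)(k-2)/(k-1)}\le\eta^{-(k-2)}.$$

Hence $\|\Delta\|_\infty\le C\delta^{2\alpha}$ and $\|\Delta\|_\alpha\le C\delta^\alpha$. Combining (A5)–(A8), we obtain

$$\begin{aligned}\|E\hat A-A\|&\le C\{\eta\|A\|+\min(\eta,h^\alpha)\,h|B|+v_n\},\\ h|E\hat B-B|&\le C\{\eta(\|A\|+h|B|)+h^r\delta^{2\alpha}+v_n\}.\end{aligned} \tag{A9}$$

*Step 4: Variance and iteration.* We treat each coordinate of $w$ separately. Since $n\delta_k^d\le1$, we have $E\hat e_{kj}(x)^2\le C/(n\delta_k^d)$. The expected conditional variance of (5), given $\mathcal I_1,\dots,\mathcal I_J$, is therefore at most

$$\frac Cn\Big\{1+h^{2r}\sum_{k=2}^J(n\delta_k^d)^{-(k-1)}\Big\}\int w^2\le Cv_n^2.$$

Apart from a constant, the conditional mean is a finite sum of integrals $\int v\prod_{j\le q}\hat e_{kj}$, where $q\le k$ and $v$ is nonrandom with $|v|\le Ch^r|w|$.

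If $\|x-y\|>2\delta_k$, then $E\{\hat e_{kj}(x)\hat e_{kj}(y)\}=(1-1/N)\bar e_k(x)\bar e_k(y)$, so the products at $x$ and $y$ have covariance $O(1/n)$. For all other $x,y$, their covariance is at most $C(n\delta_k^d)^{-k}$ in absolute value. Each integral thus has variance at most

$$\frac Cn\Big(\int|v|\Big)^2+C(n\delta_k^d)^{-k}\delta_k^d\int v^2\le Cv_n^2.$$

Hence $\operatorname{var}\hat I(w)\le Cv_n^2$.

Let $a_j$ and $s_j$ be the root mean squared errors of $\tilde\gamma$ and $h\tilde\lambda$ after $j$ updates. By (A4), (A9) and the variance bound,

$$a_{j+1}\le C\{\eta a_j+\min(\eta,h^\alpha)s_j+v_n\},\qquad s_{j+1}\le C\{\eta(a_j+s_j)+h^r\delta^{2\alpha}+v_n\}.$$

Adding the inequalities and iterating gives $s_j\le C(h^r\delta^{2\alpha}+v_n)$ for $J\le j\le2J$. By (A6), $h^{r+\alpha}\delta^{2\alpha}\le v_n$. For these $j$, the first inequality becomes $a_{j+1}\le C(\eta a_j+v_n)$. Thus $a_{2J}\le Cv_n$, and the expected regret is at most $Cn^{-1+\zeta}$.

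*Step 5: Reduction to testing.* Consider the indices

$$b_0(x)=\lambda_0x_1,\qquad b_1(x)=\lambda_0(x_1-\theta).$$

They have opposite signs on $0<x_1<\theta$. For any rule, the two corresponding integrals in (A2) sum to at least $c\theta^2$, and they involve neither $l$ nor $f$. Let $P_0$ and $P_1$ be any mixtures of sample distributions in the model with these two indices. The minimax regret is then at least

$$c\theta^2\{1-\operatorname{TV}(P_0,P_1)\}, \tag{A10}$$

where TV denotes total variation distance. Taking $l=0$, binary responses and $\theta=cn^{-1/2}$ gives the bound $c/n$ in all cases. From now on, let $r<\infty$ and $4\alpha<d$.

Choose $a_*\in(-1,1)$ such that $m_*=g(a_*,0)$ satisfies $\chi(m_*,0)\ne0$. We specify $m$ and recover the main effect as $l=a(m,b)$. There is a constant $c_*>0$, depending only on $g,\alpha,d$, with the following property. If

$$\|m-m_*\|_\alpha\le c_*,\qquad\lambda_0\le c_*, \tag{A11}$$

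then (C2) holds, and $\chi$ has constant sign and is bounded away from zero at all arguments used below.

*Step 6: Matching the distribution of a single patient.* Let $\varphi$ be a smooth function with values in $[0,1]$ that equals one on $[-1/2,1/2]^d$ and is supported in $(-1,1)^d$. Let $\xi_j$, $j\in\mathbb Z^d$, be independent with a common smooth, compactly supported density. Put $W(y)=\sum_j\xi_j\varphi(y-j)$, let $F_y$ be its distribution function, and define

$$U(y)=2F_y(W(y))-1.$$

Each $U(y)$ is uniform on $[-1,1]$, and depends only on the $\xi_j$ with $\|y-j\|_\infty<1$. Every derivative of $U$ has a deterministic bound. To see this, choose $j$ with $\varphi(y-j)\ge1/2$ near the point in question. Conditioning on the other variables expresses $F_y(w)$ as an average of smooth functions of $(y,w)$ with bounded derivatives.

Take $h$ and $\delta$ from (6). For small constants $c_1,c_2>0$, put

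$$\sigma=c_1\delta^\alpha,\qquad\nu=c_2\min(1,h/\delta)^\alpha,\qquad\theta=\nu\sigma^2h^r=c_1^2c_2(nh)^{-1/2}.$$

Under $P_0$, let $m(x)=m_*+\sigma U(x/\delta)$. Under $P_1$, let

$$m(x)=m_*+\sigma\{1+\omega(x_1)\}U(x/\delta),$$

where $\omega$ is a nonrandom function to be chosen. The mean of $m(x)$ is $m_*$ in both cases.

For $U$ uniform on $[-1,1]$, Taylor's formula and (2) give

$$E\Psi(m_*+\sigma sU,b)=\Psi(m_*,b)+b^r\sigma^2\Gamma(\sigma,s,b),$$

where

$$\Gamma(\sigma,s,b)=s^2E\Big\{U^2\int_0^1(1-v)\chi(m_*+v\sigma sU,b)\,dv\Big\}.$$

This function is smooth, and $\Gamma(0,s,b)=s^2\chi(m_*,b)/6$. Thus $|\partial_s\Gamma|\ge c$ for $s\in[1/2,2]$ and small $\sigma$.

Write $\bar\Psi(b)=E\Psi(m_*+\sigma U,b)$. Let $\vartheta$ be a smooth cutoff with values in $[0,1]$, equal to zero on $[-1,1]$ and to one outside $[-2,2]$. Define $\omega$ by

$$\Gamma(\sigma,1+\omega,b_1)-\Gamma(\sigma,1,b_1)=\frac{\bar\Psi(b_0)-\bar\Psi(b_1)}{\sigma^2b_1^r}\;\vartheta\Big(\frac{x_1-\theta}h\Big). \tag{A12}$$

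The numerator on the right and all its derivatives in $x_1$ are $O(\theta)$. Hence the $k$th derivative of the right side is $O(\nu h^{-k})$ for each $k\ge0$. For small $c_2$, the implicit function theorem gives a solution with $|\omega|\le1/2$ and

$$\|\omega\|_\alpha\le C\nu h^{-\alpha}\le C\delta^{-\alpha},\qquad\sigma^2|\omega(x_1)|\le Cq(x),$$

where $q(x)=\theta\max(h,|x_1-\theta|)^{-r}$. By (A1), $\|m-m_*\|_\alpha\le Cc_1$ under both mixtures, so (A11) holds for small $c_1$.

By (A12), the means of $\mu(x)$ under the two mixtures agree exactly when $|x_1-\theta|\ge2h$. Elsewhere they differ by at most $C\theta$.

*Step 7: Clusters of patients.* The covariates and treatments have the same distribution under both mixtures, and we condition on them. Join two patients if their covariates are within $2\delta$ in the supremum norm. The responses in different connected components are independent, so the Kullback–Leibler divergence is a sum over components. By Step 6, components of size one contribute at most $Cnh\theta^2$ in expectation.

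Consider a component of size $k\ge2$. The probability of a given response vector has the form $E\Phi(\sigma s_1U_1,\dots,\sigma s_kU_k)$, where $U_i=U(X_i/\delta)$ and $s_i$ is either $1$ or $1+\omega(X_{i1})$. Here $\Phi$ is a product of $k$ Bernoulli probabilities, which also depends on the $k$ values of the index. Its first and second partial derivatives are bounded by a constant not depending on $k$. Since $EU_i=0$,

$$\Big|\frac{\partial}{\partial s_i}E\Phi\Big|=\sigma\big|E[U_i\{\partial_i\Phi(\sigma s_1U_1,\dots,\sigma s_kU_k)-\partial_i\Phi(0)\}]\big|\le Ck\sigma^2.$$

Each value of the index changes by $\lambda_0\theta\le Cq(X_i)$. The two probabilities therefore differ by at most $Ck\sum_iq(X_i)$. There are $2^k$ response vectors, each of probability at least $c^k$. Bounding Kullback–Leibler divergence by chi-squared divergence shows that the component contributes at most $C^k\sum_iq(X_i)^2$.

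By counting spanning trees, the conditional probability given $X_i$ that patient $i$ lies in a component of size $k$ is at most

$$\binom{n-1}{k-1}k^{k-2}(C\delta^d)^{k-1}\le(C'n\delta^d)^{k-1}.$$

Since $n\delta^d\to0$, the components of size at least two together contribute at most

$$Cn^2\delta^d\,E\{q(X)^2\}. \tag{A13}$$

Now $E\{q(X)^2\}\le C\theta^2h^{1-2r}$ and $n\delta^d=h^{2r}$. The total divergence is thus at most $Cnh\theta^2=Cc_1^4c_2^2$. For small $c_2$, Pinsker's inequality gives $\operatorname{TV}(P_0,P_1)\le1/2$. Then (A10) yields $\mathcal R_n(f)\ge cn^{-1+\zeta}$. This completes the proof.

### Proof of Theorem 3.2

*Step 1: Upper bound.* We keep the preliminary estimates, the updates and the set $S$ from the preceding proof. Let $h=h_0$ in case (a), and $h=\min(h_0,n^{-\bar\zeta})$ in case (b). Put $\delta=(C_1\log n/n)^{1/d}$ for a large constant $C_1$.

Replace every $\hat e_{kj}$ by a local polynomial estimate $\hat e_j$ of degree $\lceil\alpha\rceil-1$, fitted to the $R_i$ in part $j$ with $\|X_i-x\|\le\delta$. Use monomials in $(X_i-x)/\delta$, and normalise the Gram matrix and the response moments by $N\delta^d$. By (C3) and Bernstein's inequality, the eigenvalues of the Gram matrix lie in a fixed interval $[c,C]$ with probability at least $1-1/n$, for each $x\in S$.

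On this event, the fitted intercept is a bounded Lipschitz function of the normalised matrix and moments. We define $\hat e_j(x)$ everywhere by a bounded Lipschitz extension of that function. Polynomial reproduction then gives

$$|\hat e_j|\le C,\qquad\|E\hat e_j-e\|_\infty\le C(\delta^\alpha+n^{-1}).$$

Replacing one observation changes $\hat e_j$ by at most $C/(n\delta^d)$, and only on two balls of radius $\delta$. For nonrandom $v$ and $k\le J$, the Efron–Stein and Cauchy–Schwarz inequalities therefore give

$$\operatorname{var}\Big(\int v\prod_{j\le k}\hat e_j\Big)\le\frac Cn\int v^2. \tag{A14}$$

In (5), delete the divisor $f(X_i)$, and replace the last integral by the average of its integrand over $\mathcal I_0$. Use the weight

$$w=h^{-1}(z',u/h)'\,I\{x\in S,\ |u|\le h\}.$$

As in (A8), the resulting statistic has mean $\int fw\rho+O(h^r\delta^{2\alpha}+n^{-1/2})$, where the first error term is absent if $r=\infty$. By (A14) and the boundedness of the $\hat e_j$, each coordinate has variance $O(1/(nh))$.

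The matrix $H=\int fw\,(z',u/h)\,dx$ has eigenvalues in a fixed positive interval, and

$$\int fw\,(z'A+Bu)\,dx=H(A',hB)'.$$

Let $\hat H$ be its sample version with the eigenvalues clipped to that interval, so that $E\|\hat H-H\|^2\le C/(nh)$. Set $(\hat A',h\hat B)'=\hat H^{-1}\hat I(w)$. By (A5), its root mean squared error is at most

$$C\{\eta(\|A\|+h|B|)+h^r\delta^{2\alpha}+(nh)^{-1/2}\}.$$

After $J$ updates, the expected regret is at most $C\{h^{2r}\delta^{4\alpha}+(nh)^{-1}\}$. This gives both upper bounds.

The lower bound $c/n$ was proved above. It remains to treat $r<\infty$ and $4\alpha<d$. We use $b_0$, $b_1$, $m_*$ and $\varphi$ from the preceding proof. The idea is to correlate the density with the main effect in a way that affects a patient who is alone in a small cube, but does not affect two or more patients sharing it.

*Step 2: A random main effect.* Fix $0<\varepsilon<1$ and put

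$$K=\lceil1/\varepsilon\rceil+1,\qquad h=n^{-\bar\zeta},\qquad\theta=n^{-\varepsilon}(nh)^{-1/2}.$$

Note that $h^rn^{-2\alpha/d}=(nh)^{-1/2}$. For $k=1,\dots,K$, now define $\delta_k$ by $n\delta_k^d=n^{-k\varepsilon}$.

The cubes of level $k$ are the sets $Q=\delta_k\{j+(-1,1)^d\}$, $j\in\mathbb Z^d$, that meet $[-1,1]^d$. For such a cube, write $\varphi_Q(x)=\varphi(x/\delta_k-j)$ and $\sigma_Q=c_1\delta_k^\alpha$. Each point lies in at most $2^dK$ cubes. Let the $\xi_Q$ be independent and uniform on $\{-1,0,1\}$, and set

$$m(x)=m_*+\sum_Q\sigma_Q\xi_Q\varphi_Q(x).$$

For small $c_1$, (A11) holds.

If $hn^{(k-1)\varepsilon}<|x_1-\theta|\le hn^{k\varepsilon}$, assign to $x$ the first cube $Q(x)$ of level $k$, in a fixed ordering, for which $\varphi_{Q(x)}(x)=1$. This assigns a cube to every point outside the band $|x_1-\theta|\le h$. Let $E_x$ denote averaging over $\xi_{Q(x)}$ alone, and put $p_x=3\xi_{Q(x)}^2-2$. Then

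$$E_xp_x=0,\qquad E_x\{p_xm(x)\}=0.$$

Moreover, $E_x\{p_x\Psi(m(x),b_1(x))\}$ is one third of a second difference of $\Psi$ with step $\sigma_{Q(x)}$. By (2) and $2\alpha/d<1/2$, its absolute value is at least

$$c\,\delta_k^{2\alpha}\{hn^{(k-1)\varepsilon}\}^r\ge c(nh)^{-1/2}n^{(k-1)\varepsilon-k\varepsilon/2}\ge c\,\theta n^{\varepsilon/2}. \tag{A15}$$

*Step 3: A random density.* For a small $c_2>0$, let $\Pi_0$ be the uniform distribution of $(F,G)$ on $[1-c_2,1+c_2]\times[-c_2,c_2]$. The monomials $F^iG^j$ with $i+j\le K$ have a nonsingular Gram matrix under $\Pi_0$. Hence there is a polynomial $P$ that has inner product one with $G$ and is orthogonal to all the others.

For a small $c_3>0$, $d\Pi_1=(1+c_3P)\,d\Pi_0$ defines a probability distribution. The two distributions have the same moments of total degree at most $K$, except that the mean of $G$ is $0$ under $\Pi_0$ and $c_3$ under $\Pi_1$.

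Outside the band, define

$$\tau(x,\xi)=p_x\,\frac{E_x\{\Psi(m,b_0)-\Psi(m,b_1)\}}{c_3\,E_x\{p_x\Psi(m,b_1)\}},$$

with all functions evaluated at $x$. By (A15), $|\tau|\le1$. It depends only on those $\xi_Q$ for which $x\in Q$. By construction,

$$\begin{aligned}E_x(1+c_3\tau)&=1,\\E_x\{(1+c_3\tau)m\}&=E_xm,\\E_x\{(1+c_3\tau)\Psi(m,b_1)\}&=E_x\Psi(m,b_0).\end{aligned} \tag{A16}$$

Attach a pair $(F_Q,G_Q)$ to each cube, and put

$$\tilde f(x)=\prod_{Q\ni x}\big[F_Q+I\{Q=Q(x)\}\,\tau(x,\xi)\,G_Q\big],\qquad f=\tilde f\Big/\int\tilde f.$$

The second term in each bracket is omitted for $x$ in the band. For small $c_2$, every such $f$ satisfies (C3).

For $j=0,1$, start from the product distribution in which the pairs have distribution $\Pi_j$ and are independent of $\xi$. Multiply it by $(\int\tilde f)^n$ and normalise. This prior, with index $b_j$ and binary responses, defines the mixture $P_j$.

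The multiplier cancels the normalisation of $f$ in the likelihood. With respect to the product distribution of $\xi$ and the treatments, Lebesgue measure and counting measure, the joint density of $\xi$ and the data is therefore proportional to

$$\prod_QE_{\Pi_j}\Big[\prod_{i:X_i\in Q}\big\{F+I\{Q=Q(X_i)\}\tau(X_i,\xi)G\big\}\Big]\ \prod_{i=1}^nP_j(Y_i\mid T_i,X_i,\xi). \tag{A17}$$

*Step 4: Comparing the mixtures.* Let $\mathcal E$ be the event that no cube contains more than $K$ patients. Given the parameters, the covariates are independent with a bounded density. Hence

$$P_j(\mathcal E^c)\le\sum_{k=1}^KC\delta_k^{-d}(Cn\delta_k^d)^{K+1}\le Cn^{1-K\varepsilon}\to0.$$

Call patient $i$ *isolated* if $X_i$ is outside the band and $Q(X_i)$ contains no other patient.

In (A17), a cube containing $s$ patients contributes the expectation of a homogeneous polynomial of degree $s$ in $(F,G)$. On $\mathcal E$, this factor is the same for $j=0$ and $j=1$, unless the cube is $Q(X_i)$ for an isolated patient $i$. In that case it is $1$ for $j=0$ and $1+c_3\tau(X_i,\xi)$ for $j=1$.

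For an isolated patient, $\xi_{Q(X_i)}$ occurs only in that factor and in the probability of $Y_i$, because the cube contains nobody else. We may therefore average over these variables separately. By (A16), the result is the same probability distribution for $Y_i$ under both mixtures.

It follows that, conditionally on $\mathcal E$, the covariates, treatments and remaining $\xi_Q$ have the same joint distribution under $P_0$ and $P_1$. Given these variables, the responses are independent. Isolated patients have identical response distributions under the two mixtures. Every other patient has success probabilities that differ by at most $C\theta$ and are bounded away from zero and one.

Under either mixture, the expected number of patients who are not isolated is at most

$$Cnh+C\sum_{k=1}^K(nhn^{k\varepsilon})(n\delta_k^d)\le Cnh.$$

The Kullback–Leibler divergence between the two distributions of the data, conditional on $\mathcal E$, is therefore at most $Cnh\theta^2=Cn^{-2\varepsilon}$. Thus $\operatorname{TV}(P_0,P_1)\to0$, and (A10) gives $\mathcal R_n\ge cn^{-1+\bar\zeta-2\varepsilon}$. Since $\varepsilon$ is arbitrary, the proof is complete.

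### Proof of Proposition 3.1

Repeat Steps 6 and 7 of the proof of Theorem 3.1 with

$$b_1(x)=(\lambda_0+\theta)x_1,\qquad\delta=n^{-2/(d+4\alpha)},\qquad\sigma=c_1\delta^\alpha,\qquad\theta=c_2\sigma^2,$$

and with no cutoff in (A12). The difference $\bar\Psi(b_0)-\bar\Psi(b_1)$ is now $\theta x_1$ times a smooth function. Since $r=1$, the right side of (A12) is smooth, and it and all its derivatives are $O(c_2)$. Thus (A11) holds, and the distribution of a single patient is the same under both mixtures at every $x$.

Because $4\alpha<d$, we have $n\delta^d\to0$, and (A13) applies with $q\equiv\theta$. The divergence is at most $Cn^2\delta^d\theta^2=Cc_1^4c_2^2$, which is small for small $c_2$. The two values of $\beta$ are at distance $\theta\asymp n^{-4\alpha/(d+4\alpha)}$, so Le Cam's two-point inequality gives the result.
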